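# Retrieval versus ergodicity in radial dense Hopfield networks: the optimal relaxation time at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we determine how close to ergodic a retrieving network can be within the class of cost functions $-N\mathcal F(\sum_\mu m_\mu^2)$, which contains the classical and the "relativistic" Hopfield models. The network has $N$ neurons and $P\to\infty$ random Boolean patterns, and the cost per neuron is Lipschitz in $|m|$ with a fixed, sufficiently large constant. For $\log N\ll P\ll N$, the smallest relaxation time of the Glauber dynamics compatible with retrieval at equilibrium is $e^{(\kappa+o(1))P}$, where $\kappa\approx0.471$ is explicit. In the high-storage regime $P=\alpha N$, the same holds up to an error in $\kappa$ that vanishes as $\alpha\to0$. The lower bound holds for all cost functions at once, and we construct a smooth, increasing, size-dependent one that matches it. For non-decreasing Lipschitz $\mathcal F$ we also prove an exponential lower bound, without the sharp constant, at every positive load.

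## 1 Introduction

Since the work of Amit, Gutfreund and Sompolinsky [1], associative networks have been described by phase diagrams with an ergodic, a spin-glass and a retrieval region. Interactions beyond the pairwise ones move the boundaries between these regions, and it is natural to ask how far they can be moved.

Agliari, Alemanno, Barra and Fachechi [2] studied, at the replica-symmetric level, the networks whose cost is a smooth function of $|m|^2=\sum_\mu m_\mu^2$. We call these networks *radial*. For their main example, the relativistic model of [3], they found that the ergodic region invades the spin-glass region as the nonlinearity grows, and they proposed their scheme for a generic function $\mathcal F$. Here we look for the limit of this improvement. Can some $\mathcal F$ make the network ergodic while it still retrieves? If not, how close can it come?

We measure ergodicity by the relaxation time $T_{\mathcal F}$ of the Glauber dynamics. We say that a network retrieves if, with Gibbs probability at least $1/2$, some $|m_\mu|$ is at least a fixed $\delta\in(0,1)$. Let $T^*$ be the infimum of $T_{\mathcal F}$ over the retrieving radial networks whose cost per neuron is $L$-Lipschitz in $|m|$, with $L$ fixed and large enough in terms of $\delta$. We prove that for every $\eta>0$ there is $\alpha_0>0$ such that, with high probability,

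$$N^{-3}e^{(\kappa-\eta)P}\le T^*\le N^3e^{(\kappa+\eta)P}\qquad\text{if }P\to\infty,\quad P\le\alpha_0N. \tag{1.1}$$

In this range, retrieval and polynomial relaxation therefore coexist exactly when $P=O(\log N)$. The obstruction is specific to the radial class: a non-radial cost function retrieves and relaxes in time $O(N)$ for every $P$ (Remark 3).

The reason is that a radial cost can reweight the shells $\{|m|=t\}$ but cannot reshape them. On every shell, the configurations in which a pattern is starting to condense form a fraction at most about $e^{-\kappa P}$. The worst shell has $|m|^2\approx5.55\sqrt\alpha$, and a suitable cost function removes all higher barriers.

Earlier results concern a given cost function. For the classical model, Bovier and Gayrard [4] proved that the patterns are surrounded by barriers of order $N$, and the limiting free energy was recently identified in [5] (see [6] for Gaussian patterns). Shkolnikov [7] studied metastability for general potentials with finitely many patterns. Koehler, Lee and Risteski [8] sample the classical model in time $N^{O(P)}$ by a different algorithm. To our knowledge, neither a bound uniform over the radial class nor its optimal exponent was known.

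We borrow several ideas. The scale $\sqrt\alpha$ and the discontinuous onset of retrieval were predicted in [1]. Bottlenecks that survive reweighting appear in [9] for the Potts model. Our construction is a multicanonical one [10], and its analysis uses mixtures of product measures as in [11] and overlapping decompositions as in [12].

The paper is organized as follows. Sec. 2 introduces the model and the tools. In Sec. 3 we compute the entropy at the scale $|m|^2\sim\sqrt\alpha$ and define $\kappa$. The lower bound is proved in Sec. 4, and the optimal network is built in Sec. 5. Sec. 6 treats arbitrary loads and Sec. 7 concludes. Appendix A contains the random-matrix estimates.

## 2 Radial networks and their relaxation time

**Definition 1.** Let $\xi$ be an $N\times P$ matrix of independent uniform signs, with rows $\xi_i$ and columns (patterns) $\xi^\mu$. Set $\alpha=P/N$ and $\varepsilon=\sqrt\alpha$. The Mattis magnetizations of $\sigma\in\{-1,1\}^N$ are $m=\xi^{\mathsf T}\sigma/N$. The radial network with cost function $\mathcal F$ has Gibbs measure

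$$\omega_{\mathcal F}(\sigma)\propto\exp\big(N\mathcal F(|m|^2)\big).$$

Its *gain* $L_{\mathcal F}$ is the Lipschitz constant of $t\mapsto\mathcal F(t^2)$ on $[0,\max_\sigma|m|]$. It is *$\delta$-retrieving* if $\omega_{\mathcal F}(\|m\|_\infty\ge\delta)\ge1/2$.

The inverse temperature is absorbed in $\mathcal F$, which may depend on $N$ and on $\xi$. The classical model is $\mathcal F(X)=\beta X/2$ and the relativistic one is $\mathcal F(X)=\beta\sqrt{1+\lambda X}/\lambda$. Both have gain at most $\beta\max|m|$.

**Definition 2.** In the Glauber dynamics for a measure $\omega$, each neuron is resampled from its conditional law at rate one. The Dirichlet form and the relaxation time are

$$\mathcal E_\omega(g)=\sum_{\{\sigma,\sigma'\}}\frac{\omega(\sigma)\omega(\sigma')}{\omega(\sigma)+\omega(\sigma')}\big(g(\sigma)-g(\sigma')\big)^2,\qquad T_{\mathcal F}=\sup_g\frac{\operatorname{Var}_{\omega_{\mathcal F}}g}{\mathcal E_{\omega_{\mathcal F}}(g)},$$

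where the sum runs over the edges of the hypercube.

**Remark 1.** Suppose that $\varphi$ is odd, takes values in $\{0,\pm1\}$, is non-zero when $\|m\|_\infty\ge\delta$, and is unchanged by any single flip from a configuration outside a set $\mathcal B$. In a $\delta$-retrieving network, $\operatorname{Var}\varphi\ge1/2$ and $\mathcal E(\varphi)\le4N\omega_{\mathcal F}(\mathcal B)$. Hence

$$T_{\mathcal F}\ge\big(8N\,\omega_{\mathcal F}(\mathcal B)\big)^{-1}. \tag{2.1}$$

For a continuous probability measure $\pi$, let $\mathrm{PI}(\pi)$ be the best constant in $\operatorname{Var}_\pi g\le\mathrm{PI}(\pi)\int|\nabla g|^2d\pi$. We use two standard facts.

- *Bounded perturbation (Holley–Stroock).* If $\log(d\pi'/d\pi)$ has oscillation at most $b$, then $\mathrm{PI}(\pi')\le e^b\,\mathrm{PI}(\pi)$.
- *Brascamp–Lieb inequality* [13, 14]. Let $\pi\propto e^{-V}$ on a convex Euclidean domain, or on a spherical cap smaller than a hemisphere. If $A=\mathrm{Ric}+\nabla^2V$ is positive definite, then $\operatorname{Var}_\pi g\le\int\nabla g\cdot A^{-1}\nabla g\,d\pi$.

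**Definition 3.** For $z\in\mathbb R^P$ let

$$\Lambda(z)=\frac1N\sum_i\log\cosh(\xi_i\cdot z),\qquad \mathsf P_z(\sigma)=2^{-N}e^{N(z\cdot m-\Lambda(z))}.$$

Define the matrix $W$ by $\xi^{\mathsf T}\xi/N=I+\varepsilon W$; its diagonal is zero. For $\theta$ in the unit sphere $\mathbb S\subset\mathbb R^P$, let $Y_\theta$ be the scalar product of $\theta$ with a uniform sign vector, and let $d(\theta)=1-\|\theta\|_4^4$.

The measure $\mathsf P_z$ is a product measure, under which $m$ has mean $\nabla\Lambda(z)$. Direct computation gives

$$N\operatorname{Cov}_z(m)=\nabla^2\Lambda(z)\preceq I+\varepsilon W,\qquad \mathsf E_z|m-\nabla\Lambda(z)|^2\le\varepsilon^2,\qquad \nabla\Lambda(re_\mu)=\tanh r\,(I+\varepsilon W)e_\mu. \tag{2.2}$$

**Definition 4.** Let $C_0$ be a large absolute constant. A deterministic sequence of pattern matrices with $P\to\infty$ and $\alpha\to0$ is *regular* if the following hold.

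- **(R1)** $\|W\|\le C_0$, and the largest eigenvalue of $W$ tends to $2$.
- **(R2)** For every continuous $f$, $\max_{\mu,\nu}|f(W)_{\mu\nu}-\delta_{\mu\nu}\int f\,d\mathrm{sc}|\to0$, where $\mathrm{sc}$ is the semicircle law on $[-2,2]$.
- **(R3)** $\sum_{i\in I}(\xi_i\cdot\theta)^2\le C_0\big(P+|I|\log(eN/|I|)\big)$ for all $\theta\in\mathbb S$ and all non-empty sets $I$ of sites.
- **(R4)** $\sup_{\theta,t}\big|N^{-1}\#\{i:\xi_i\cdot\theta\le t\}-\mathbb P(Y_\theta\le t)\big|\to0$.

**Lemma 1.** *Suppose that a property of pattern matrices holds eventually along every regular sequence. Then there is $\alpha_0>0$ such that its probability tends to one whenever $P\to\infty$ and $P\le\alpha_0N$.*

The proof is in Appendix A. In Secs. 3–5 we work along a regular sequence, and Lemma 1 turns the conclusions into probabilistic ones. We fix a radius $R$, on which the constants $c,C>0$ may depend.

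## 3 The entropy near the critical point

**Lemma 2.** *Uniformly in $0<r\le R$ and $\theta\in\mathbb S$,*

$$\Lambda(r\theta)=\mathbb E\log\cosh(rY_\theta)+\tfrac12\varepsilon r^2\,\theta\cdot W\theta+o(r^4+\varepsilon r^2). \tag{3.1}$$

*Moreover, up to errors $O(\varepsilon r^2)+o(r^4)$,*

$$\log\cosh r-\Lambda(r\theta)\quad\text{and}\quad r\tanh r-r\partial_r\Lambda(r\theta)\quad\text{lie in}\quad[\,cr^4d(\theta)^2,\ Cr^4d(\theta)\,]. \tag{3.2}$$

*Proof.* Let $I_\theta$ index the $P$ largest values of $(\xi_i\cdot\theta)^2$. By (R3), for $j\ge P$ the $j$-th largest value is at most $2C_0\log(eN/j)$. This and (R3) give

$$\frac1N\sum_{i\notin I_\theta}(\xi_i\cdot\theta)^6\le C,\qquad \max_{|I|\le2P}\frac1N\sum_{i\in I}(\xi_i\cdot\theta)^2\le C\alpha\log\frac e\alpha=o(\varepsilon). \tag{3.3}$$

Write $rt\tanh(rt)=r^2t^2-r^4\phi_r(t)$. The function $\phi_r$ is even and increasing in $|t|$, and $0\le\phi_r\le\min(t^4,t^2/r^2)$.

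For fixed $M$, (R4) shows that the empirical mean of $\min(\phi_r(\xi_i\cdot\theta),M)$ is within $o(1)$ of its expectation. The remainder $(\phi_r-M)_+$ is at most $t^6/\sqrt M$. It thus contributes $O(M^{-1/2})$ to the expectation and, by (3.3), $O(M^{-1/2})+o(\varepsilon)/r^2$ to the empirical mean. Letting $M\to\infty$ and writing $Y=Y_\theta$,

$$r\partial_r\Lambda(r\theta)=\mathbb E[rY\tanh(rY)]+\varepsilon r^2\,\theta\cdot W\theta+o(r^4+\varepsilon r^2).$$

Integration against $dr/r$ gives (3.1).

Next, $t\tanh t=\sum_{n\ge1}2t^2/(t^2+a_n)$ with $a_n=\pi^2(n-\frac12)^2$. Since $\mathbb EY^2=1$,

$$r\tanh r-\mathbb E[rY\tanh(rY)]=\sum_n\mathbb E\,\frac{2a_nr^4(Y^2-1)^2}{(r^2+a_n)^2(r^2Y^2+a_n)}.$$

The upper bound in (3.2) follows from $\mathbb E(Y^2-1)^2=2d(\theta)$. For the lower bound, keep the term $n=1$ and use Cauchy–Schwarz:

$$\mathbb E\frac{(Y^2-1)^2}{1+Y^2}\ge\frac{4d(\theta)^2}{\mathbb E[(Y^2-1)^2(1+Y^2)]}\ge\frac{d(\theta)^2}4. \tag{3.4}$$

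Integration against $dr/r$ gives the same bounds for $\log\cosh r-\Lambda$. ∎

Put $\Phi(z)=|z|^2/2-\Lambda(z)$. Since $N\varepsilon^2=P$ and $\mathbb EY_\theta^4=3-2\|\theta\|_4^4$, (3.1) gives, uniformly for bounded $|y|$,

$$-N\Phi(\sqrt\varepsilon\,y)=P\Big[\tfrac12y\cdot Wy+\tfrac16\|y\|_4^4-\tfrac14|y|^4+o(1)\Big]. \tag{3.5}$$

On each sphere this is a spherical spin glass with a quartic term that favours condensation on one coordinate. The next function is its pressure at $|y|^2=x$ and $y_1^2=u$.

**Definition 5.** For $x>0$ and $u\ge0$ let

$$B(x,u)=\inf_{0<G<1}\Big[\frac{xG}2+\frac{x-u}{2G}-\frac{G^2}4+\frac12\log G\Big], \tag{3.6}$$

$$S(x,u)=\frac{u^2}6+B(x,u),\qquad s(x)=\max_uS(x,u),\qquad D(x,u)=s(x)-S(x,u).$$

The function $B$ is upper semicontinuous. It is continuous on $\{u<x\}$ and equals $-\infty$ elsewhere.

**Lemma 3.**

1. *For $0<u<x$, $\partial_uS$ is strictly increasing in $x$, and $\partial_u^2S\le1/3$.*
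2. *Either $S(x,\cdot)$ is decreasing, or there are $0<u_-(x)<u_+(x)<x$ such that it increases on $[u_-,u_+]$ and decreases on either side.*
3. *There is a unique $x_*$ such that $s(x)=S(x,0)$ for $x\le x_*$ and $s(x)=S(x,u_+(x))$ for $x\ge x_*$.*

*Proof.* The $G$-derivative of the bracket in (3.6) is $[u-(x-G)(1-G^2)]/(2G^2)$. For $0<u<x$ the minimizer is therefore the unique $G\in(0,\min(1,x))$ with

$$u=(x-G)(1-G^2). \tag{3.7}$$

It increases with $x$ and decreases with $u$. Since $\partial_uS=u/3-1/(2G)$, part 1 follows.

Further, $\partial_uS>0$ exactly when $G(x-G)(1-G^2)>3/2$. The left side is strictly log-concave in $G$ and vanishes at both ends of the range. This gives part 2.

Finally, $\partial_uS<0$ for $u<3/2$. For $x>1$, the function $\max_{u\ge1}S(x,u)-S(x,0)$ is continuous and strictly increasing, and it is negative for $x\le3/2$. It is positive for large $x$, because $G\to1$ gives $S(x,4)-S(x,0)\to2/3$. Its zero is $x_*$. ∎

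**Definition 6.** We set $u_s=u_-(x_*)$, $u_*=u_+(x_*)$ and

$$\kappa=S(x_*,0)-S(x_*,u_s)>0.$$

**Remark 2.** At a stationary point of $S(x,\cdot)$ one has $u=3/(2G)$ and

$$x=G+\frac3{2G(1-G^2)},\qquad S(x,u)-S(x,0)=\frac{3(1-3G)}{8G^2(1+G)}+\frac{(1-G)(3-G)}4+\frac12\log G.$$

The last expression vanishes at $G\approx0.3196$, so $x_*\approx5.547$ and $u_*\approx4.693$. The other stationary point at $x_*$ has $G\approx0.7693$, so $u_s\approx1.950$ and $\kappa\approx0.471$. No proof below uses these numerical values.

To allow several condensed coordinates $a\in\mathbb R^k$, $k\ge2$, define

$$\hat D(x,a)=s(x)-\tfrac16\|a\|_4^4-B(x,|a|^2)=D(x,|a|^2)+\tfrac13\sum_{j<l}a_j^2a_l^2\ \ge0.$$

The next lemma identifies $\kappa$ as the height of the mountain pass of $\hat D$.

**Lemma 4.**

1. *If $a_1^2=u_s$, or if $a_1^2,a_2^2\ge u_s$, then $\hat D(x,a)\ge\kappa$ for every $x$.*
2. *If $x\ge x_*$ and $|a|^2<x$, then $(x,a)$ is joined to $(x_*,0)$ by a continuous path in $[x_*,x]\times\mathbb R^k$ along which $\hat D\le\hat D(x,a)+\kappa$.*

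*Proof.* For $u\le u_*$ and every $x$,

$$D(x,u)\ge D(x_*,u)\ge\kappa-(u-u_s)^2/6. \tag{3.8}$$

The first inequality follows from Lemma 3(1), comparing $u$ with $0$ when $x\le x_*$ and with $u_*$ when $x\ge x_*$. The second follows from $\partial_u^2S\le1/3$ and $\partial_uS(x_*,u_s)=0$. Taking $u=0$ and $u=u_*$ in the second inequality shows that $v_0:=\sqrt{6\kappa}\le\min(u_s,u_*-u_s)$.

Let $a_1^2=u_s$ and $|a|^2=u_s+v$. Then $\hat D\ge D(x,u_s+v)+u_sv/3$. If $v\le v_0$, this is at least $\kappa-v^2/6+u_sv/3\ge\kappa$ by (3.8). If $v>v_0$, it is at least $v_0^2/3=2\kappa$. If instead $a_1^2,a_2^2\ge u_s$, then $\hat D\ge u_s^2/3\ge2\kappa$. This proves part 1.

The path in part 2 has four stages.

- Keeping $x$ and $|a|$ fixed, transfer the squared mass of $a$ to a largest coordinate. This does not increase $\hat D$, and afterwards $\hat D=D(x,u)$ with $u=|a|^2$.
- Move $u$ monotonically to $u_+(x)$. Then $D$ increases only while $u<u_-(x)$. By Lemma 3(1), $u_-(x)\le u_s$, and the increase is at most $S(x,0)-S(x,u_-(x))\le S(x_*,0)-S(x_*,u_-(x))\le\kappa$.
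- Follow $u=u_+(x)$ down to $x_*$, with $D=0$. This curve is continuous because $u_+(x)$ is the unique maximizer of $S(x,\cdot)$ on $[u_s,x)$.
- At $x_*$, decrease $u$ from $u_*$ to $0$, with $D\le\kappa$. ∎

We now connect these functions to the network. Let

$$\mathsf Q(dy)=(P/2\pi)^{P/2}e^{Py\cdot Wy/2}\,dy,\qquad \tilde{\mathsf Q}(dy)=e^{P\|y\|_4^4/6}\,\mathsf Q(dy).$$

**Proposition 1.** *Fix $k$ and a bounded open set $U\subset(0,\infty)\times\mathbb R^k$. Uniformly over ordered $k$-tuples $J$ of distinct indices,*

$$\frac1P\log\mathsf Q\{(|y|^2,y_J)\in U\}\to\sup_{(x,a)\in U}B(x,|a|^2). \tag{3.9}$$

*The density of $|y|^2$ under $\tilde{\mathsf Q}$ is $e^{P(s(x)+o(1))}$, locally uniformly in $x>0$.*

*Proof.* Fix $(x,a)$ and $G\in(0,1)$, and set $\zeta=G+1/G>2$. The semicircle integrals of $(\zeta-t)^{-1}$, $(\zeta-t)^{-2}$ and $\log(\zeta-t)$ are $G$, $G^2/(1-G^2)$ and $G^2/2-\log G$.

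Multiply $\mathsf Q$ by $\exp P(a\cdot y_J/G-\zeta|y|^2/2)$. By (R1) and (R2), the result is a Gaussian measure of total mass

$$\exp P\Big[\frac{|a|^2}{2G}-\frac{G^2}4+\frac12\log G+o(1)\Big].$$

After normalization it has covariance $(\zeta-W)^{-1}/P$, and it concentrates at $y_J=a$ and $|y|^2=G+|a|^2/(1-G^2)$.

Undoing the tilt near $(x,a)$ adds $\zeta x/2-|a|^2/G$ to the exponent, which gives the bracket in (3.6). Optimizing over $G$ and covering $\bar U$ by finitely many small neighbourhoods proves the upper bound. For the lower bound, take $0<|a|^2<x$ and choose $G$ by (3.7), so that the Gaussian concentrates at $(x,a)$. The case $a=0$ follows by continuity.

If $J$ indexes the $k$ largest $|y_\mu|$, then

$$0\le\|y\|_4^4-\|y_J\|_4^4\le|y|^4/k. \tag{3.10}$$

There are at most $P^k$ tuples. Applying (3.9) and letting $k\to\infty$, the $\tilde{\mathsf Q}$-mass of $\{x_1<|y|^2<x_2\}$ has exponent $\sup_{(x_1,x_2)}s$. In polar coordinates, $P^{-1}$ times the log-density of $|y|^2$ is Lipschitz on compact subsets of $(0,\infty)$, uniformly in $P$. The last claim follows. ∎

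## 4 A bottleneck on every energy shell

**Definition 7.** Let $m_{(1)}\ge m_{(2)}$ be the two largest values of $|m_\mu|$, and let $\ell=\sqrt{u_s\varepsilon}$. The bottleneck and the shells are

$$\mathcal B=\{|m_{(1)}-\ell|\le4/N\}\cup\{m_{(1)}\ge\ell,\ m_{(2)}\ge m_{(1)}-4/N\},\qquad \Sigma_t=\big\{\big||m|-t\big|\le2\sqrt P/N\big\}.$$

**Lemma 5.** *A product measure that gives $\{|m|\ge t\}$ a probability in $[1/4,3/4]$ gives $\Sigma_t$ probability at least $1/(4N)$.*

*Proof.* Two independent samples lie on opposite sides of $t$ with probability at least $3/8$. Turn one into the other a coordinate at a time. Each step moves $m$ by at most $2\sqrt P/N$, so on this event one of the $N+1$ configurations lies in $\Sigma_t$. Each of them has the given product law. ∎

**Proposition 2.** *Uniformly in $t\ge0$, $\;|\mathcal B\cap\Sigma_t|\le N^2e^{-(\kappa-o(1))P}\,|\Sigma_t|$.*

*Proof.* We may assume that $\mathcal B\cap\Sigma_t\neq\emptyset$, so that $(1-o(1))\ell\le t\le2$. Passing to subsequences leaves three cases: (i) $t^2/\varepsilon\to x<\infty$; (ii) $t\to0$ and $t^2/\varepsilon\to\infty$; (iii) $t\to t_\infty>0$.

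*Reduction in cases (i) and (ii).* Let $\nu(\sigma)=2^{-N}e^{N|m|^2/2}$, which varies by a factor $e^{O(\sqrt P)}$ on $\Sigma_t$. The Hubbard–Stratonovich identity reads

$$\nu(\sigma)\,e^{-N|z-m|^2/2}=e^{-N\Phi(z)}\,\mathsf P_z(\sigma). \tag{4.1}$$

Let $A$ be the $2\varepsilon$-neighbourhood of $m(\mathcal B\cap\Sigma_t)$. The normalized Gaussian on the left of (4.1) gives mass at least $3/4$ to $\{|z-m|\le2\varepsilon\}$. Hence $\nu(\mathcal B\cap\Sigma_t)\le2(N/2\pi)^{P/2}\int_Ae^{-N\Phi}dz$.

For $r\le2t$, (2.2) and (3.2) give

$$(1-o(1))r\le\partial_r\Lambda(r\theta)\le|\nabla\Lambda(r\theta)|\le(1+o(1))r.$$

Since $\varepsilon=o(t)$, we have $|m|=r+o(t)$ in $\mathsf P_{r\theta}$-probability, uniformly in $r$ and $\theta$. By continuity, each ray contains a point $r=t(1+o(1))$ with $\mathsf P_{r\theta}(|m|\ge t)=1/2$.

By (2.2), this probability is $\sqrt N$-Lipschitz in $r$. Lemma 5 therefore applies on an interval of length $1/(2\sqrt N)$ of each ray. Integrating (4.1) over these intervals bounds $\nu(\Sigma_t)$ from below, and we obtain

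$$\frac{|\mathcal B\cap\Sigma_t|}{|\Sigma_t|}\le N^{3/2}e^{O(\sqrt P)}\ \frac{\int_Ae^{-N\Phi(z)}dz}{\int_{\mathbb S}\min_{r\in\mathcal I}r^{P-1}e^{-N\Phi(r\theta)}\,d\theta}. \tag{4.2}$$

Here $d\theta$ is surface measure, and $\mathcal I=[t-o(t),t+o(t)]$ is chosen to contain these intervals and $|z|$ for every $z\in A$.

*Case (i).* By (3.5) and Proposition 1, the ratio of integrals is at most $e^{-Ps(x)+o(P)}\tilde{\mathsf Q}(A/\sqrt\varepsilon)$. Every $y\in A/\sqrt\varepsilon$ has $|y|^2=x+o(1)$. Moreover, either its largest squared coordinate is $u_s+o(1)$, or its two largest are at least $u_s-o(1)$.

Apply (3.9) to the $k$ largest coordinates, with (3.10) and a union bound over tuples. By Lemma 4(1) and upper semicontinuity, the ratio is at most $\exp P[-\kappa+x^2/k+o(1)]$. Now let $k\to\infty$.

*Case (ii).* Here $\ell=o(t)$. The direction $\theta$ of any $z\in A$ thus has $\|\theta\|_\infty^2\le1/2+o(1)$, and so $d(\theta)\ge1/3$. By (3.2), $\Phi\ge(1/12+c')t^4$ on $A$ for some $c'>0$.

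For $r\in\mathcal I$ and $\theta$ in a cap of small fixed angle around $e_1$, (3.2) gives $\Phi\le(1/12+c'/2)t^4$. This cap has relative area $e^{-O(P)}$. The ratio of integrals is therefore at most $e^{O(P)-c'Nt^4/2}$, which suffices because $Nt^4/P\to\infty$.

*Case (iii).* Again $\theta=m/|m|$ satisfies $d(\theta)\ge1/3$ on $\mathcal B\cap\Sigma_t$. We first check that $t_\infty<1$. For any fixed $r$, the inequality $\mathsf P_{r\theta}(\sigma)\le1$ and (3.1) give

$$|m|\le\mathbb E|Y_\theta|+\frac{\log2}r+o(1).$$

By (3.4), $1-\mathbb E|Y_\theta|=\frac12\mathbb E(|Y_\theta|-1)^2\ge d(\theta)^2/16$. Taking $r$ large proves the claim.

Now set $r=\operatorname{artanh}t_\infty$. The set $\{d\ge1/3\}$ has an $\varepsilon$-net of size $(3/\varepsilon)^P=e^{o(N)}$. Chernoff's bound at each net point and (3.2) yield, for some $c'>0$,

$$2^{-N}|\mathcal B\cap\Sigma_t|\le\exp N[\log\cosh r-rt_\infty-c'+o(1)].$$

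On the other hand, by (2.2) there is $r'\to r$ with $\mathsf P_{r'e_1}(|m|\ge t)=1/2$. Lemma 5 and $m_1\le|m|$ then give

$$2^{-N}|\Sigma_t|\ge\exp N[\log\cosh r-rt_\infty-o(1)].$$

The ratio is exponentially small in $N$, and $N\gg P$. ∎

**Theorem 1.** *For all $\delta\in(0,1)$ and $\eta>0$ there is $\alpha_0>0$ with the following property. If $P\to\infty$ and $P\le\alpha_0N$, then with probability tending to one, simultaneously for all $\delta$-retrieving cost functions $\mathcal F$,*

$$T_{\mathcal F}\ge N^{-3}\exp\big[(\kappa-\eta)P-4L_{\mathcal F}\sqrt P\big].$$

*Proof.* The shells centred at the multiples of $4\sqrt P/N$ cover each configuration once or twice. On each of them the Gibbs weights vary by a factor at most $e^{4L_{\mathcal F}\sqrt P}$. By Proposition 2,

$$\omega_{\mathcal F}(\mathcal B)\le2N^2\exp\big[4L_{\mathcal F}\sqrt P-(\kappa-o(1))P\big].$$

Let $\varphi=0$ if $m_{(1)}<\ell$. Otherwise let $\varphi$ be the sign of the first $m_\mu$ of largest modulus. A flip changes each $m_\mu$ by $2/N$, so it cannot change $\varphi$ outside $\mathcal B$. Since $\ell<\delta$ eventually, (2.1) applies. Lemma 1 concludes the proof. ∎

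## 5 The optimal network

We build the network as a mixture of the measures $\mathsf P_z$ in which all field strengths $|z|$ have nearly the same weight.

**Definition 8.** Let $R=2\operatorname{artanh}\frac{1+\delta}2$ and $r_0=\sqrt{x_*\varepsilon}$. On $\Omega=\{r_0<|z|<R\}$ define

$$\rho(dz)=\frac{e^{N\Lambda(z)}\,dz}{(R-r_0)\,\mathcal Z(|z|)},\qquad \mathcal Z(r)=r^{P-1}\int_{\mathbb S}e^{N\Lambda(r\theta)}d\theta.$$

Under $\rho$ the radius is uniform. Given the radius $r$, the direction has density $\rho_r(\theta)\propto e^{N\Lambda(r\theta)}$, whose average we denote by $\langle\cdot\rangle_r$.

We bound $\mathrm{PI}(\rho)$ first at the scale $|z|^2\sim\varepsilon$ (Proposition 3) and then on all of $\Omega$ (Proposition 4). The next lemma allows us to use convexity on spherical shells.

**Lemma 6.** *Let $E\subset\mathbb R^P$ be a four-dimensional subspace, and let $y'$ be the projection of $y$ on $E^\perp$. Suppose that $\pi$ has density proportional to $e^{-V(|y|^2,y')}$ on $\{(|y|^2,y')\in\mathcal K\}$, where $V$ is smooth and convex and $\mathcal K\subset(0,b)\times E^\perp$ is open and convex. Then $\mathrm{PI}(\pi)\le b$.*

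*Proof.* Write $y=\sqrt w\,n+y'$, where $n$ is a unit vector of $E$, $x=|y|^2$ and $w=x-|y'|^2$. Then $n$ is uniform and independent of $(x,y')$. The pair $(x,y')$ has density proportional to $e^{-V+\log w}$ on the convex set $\mathcal K\cap\{w>0\}$. The Hessian of $-\log w$ is the quadratic form

$$\frac{(dw)^2}{w^2}+\frac{2|dy'|^2}w\ \ge\ \frac2b\Big[\frac{(dw)^2}{4w}+|dy'|^2\Big],$$

and the bracket equals $|dy|^2$ at fixed $n$. By Brascamp–Lieb, the variance at fixed $n$ is at most $b/2$ times the mean of $|\nabla g|^2$. At fixed $(x,y')$, the three-sphere of radius $\sqrt w$ has Poincaré constant $w/3\le b/3$. Variance is subadditive over independent variables, which proves the claim. ∎

**Proposition 3.** *Fix $K>x_*$ and let $r_1=\sqrt{K\varepsilon}$. The measure $\rho$ conditioned on $\Omega_0=\{r_0<|z|<2r_1\}$ has Poincaré constant at most $e^{(\kappa+o(1))P}$.*

*Proof.* It suffices to treat the law $\pi$ of $y=z/\sqrt\varepsilon$. By (3.5) and Proposition 1, $\pi$ is within a factor $e^{o(P)}$ of $e^{-Ps(|y|^2)}\tilde{\mathsf Q}(dy)$ on $\{x_*<|y|^2<4K\}$.

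*Cells.* Fix $\eta>0$ and $k\ge\max(2,16K^2/\eta)$. Cover $[x_*,4K]\times[-2\sqrt K,2\sqrt K]^k$ by finitely many open boxes $U$ on which $\psi(x,a)=\|a\|_4^4/6-s(x)$ oscillates by at most $\eta$. For each box $U$ and each $k$-tuple $J$ set

$$\mathcal C=\{y:\ x_*<|y|^2<4K,\ (|y|^2,y_J)\in U\},\qquad \pi_{\mathcal C}=e^{P\inf_U\psi}\,\mathsf Q|_{\mathcal C},$$

and discard the empty cells. There are $O(P^k)$ cells. By (3.10),

$$\pi_{\mathcal C}\le e^{o(P)}\pi,\qquad \pi\le e^{2\eta P+o(P)}\sum_{\mathcal C}\pi_{\mathcal C}. \tag{5.1}$$

*Inside a cell.* By (R1) and (R2), the top $k+4$ eigenvalues of $W$ tend to $2$. Replace them by the smallest of them, $\lambda$, and call the new matrix $\tilde W$. This changes the density by a factor $e^{o(P)}$.

The top eigenspace of $\tilde W$ contains a four-dimensional subspace $E$ orthogonal to all $e_\mu$ with $\mu\in J$. Then $y_J=y'_J$, and

$$-y\cdot\tilde Wy=-\lambda|y|^2+y'\cdot(\lambda-\tilde W)y'$$

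is convex in $(|y|^2,y')$. So Lemma 6 applies. Let $g_{\mathcal C}$ be the mean of $g$ under the normalized $\pi_{\mathcal C}$, and let $\mathcal D=\int|\nabla g|^2d\pi$. By bounded perturbation and (5.1),

$$\int(g-g_{\mathcal C})^2d\pi_{\mathcal C}\le e^{o(P)}\mathcal D. \tag{5.2}$$

Write $|\cdot|$ for total mass. For any two cells, (5.2) implies

$$\big|\min(\pi_{\mathcal C},\pi_{\mathcal C'})\big|\,(g_{\mathcal C}-g_{\mathcal C'})^2\le e^{o(P)}\mathcal D. \tag{5.3}$$

*Between cells.* Fix a reference cell $\mathcal C_0$, given by a tuple $J_0$ and a box $U_0\ni(x_*,0)$. For a cell $\mathcal C$ given by $(J,U)$, choose a point of $U\cap\{x_*<x<4K\}$ where the value $h$ of $\hat D$ is within $\eta$ of its infimum on that set. By (3.9), $|\pi_{\mathcal C}|\le e^{P(-h+\eta+o(1))}$.

Lemma 4(2) joins this point to $(x_*,0)$ with $\hat D\le h+\kappa$. Hence a finite chain of boxes leads from $U$ to $U_0$ in which consecutive boxes share a point of the path. Keeping $J$ fixed, (3.9) shows that consecutive cells satisfy

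$$\big|\min(\pi_{\mathcal C'},\pi_{\mathcal C''})\big|\ge e^{-P(h+\kappa+\eta+o(1))}.$$

The same bound holds for a last step from $(J,U_0)$ to $(J_0,U_0)$, by (3.9) applied to $J\cup J_0$ near $(x_*,0)$.

The chains have bounded length, so (5.3) gives

$$|\pi_{\mathcal C}|\,(g_{\mathcal C}-g_{\mathcal C_0})^2\le e^{P(\kappa+2\eta+o(1))}\mathcal D.$$

Summing over the cells with (5.1) and (5.2), we get $\int(g-g_{\mathcal C_0})^2d\pi\le e^{P(\kappa+4\eta+o(1))}\mathcal D$. Since $\eta$ is arbitrary, the claim follows. ∎

At larger radii, the direction concentrates on the $2P$ disjoint caps of small angle $\gamma$ around the points $\pm e_\mu$.

**Lemma 7.** *For every $\eta>0$ there are $\gamma$ and $K$, depending only on $\eta$ and $R$, such that eventually the following hold for all $r\in[r_1,R]$.*

1. *For $\theta$ outside the caps, $\partial_r\rho_r(\theta)\le0$.*
2. *The measure $\rho_r$ conditioned on a cap has Poincaré constant at most $1$.*
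3. *Every cap has $\rho_r$-mass at least $e^{-\eta P}$.*

*Moreover, there is a function $\bar{\mathcal Z}$, depending only on $N,P,R,\eta$, such that eventually $|\log(\mathcal Z/\bar{\mathcal Z})|\le\eta P$ on $[r_0,R]$.*

*Proof.* We take $\gamma$ small and then $K\ge1/\gamma$ large. For $r\ge r_1$, the errors in (3.2) are eventually $O(r^4/K)$, and $P\le Nr^4/K^2$.

*Part 1.* Since relative entropy is non-negative, $N\langle\Lambda\rangle_r$ is at least the logarithm of the spherical average of $e^{N\Lambda}$. Restrict this average to a cap of angle $K^{-1/2}$ around $e_1$, whose relative area is at least $(c/\sqrt K)^P$. By (3.2), $\langle\Lambda\rangle_r\ge\log\cosh r-Cr^4/K$. Using (3.2) again,

$$\langle d^2\rangle_r\le C/K. \tag{5.4}$$

Hence $\langle r\partial_r\Lambda\rangle_r\ge r\tanh r-Cr^4/\sqrt K$. Outside the caps $d\ge\sin^2\gamma$, so there

$$r\partial_r\Lambda\le r\tanh r-c\gamma^4r^4+Cr^4/K.$$

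Since $\partial_r\log\rho_r=N(\partial_r\Lambda-\langle\partial_r\Lambda\rangle_r)$, part 1 follows for $K$ large. By (5.4), the caps then carry at least half of the mass.

*Part 2.* The second derivative of $\Lambda(r\,\cdot)$ along a unit-speed geodesic with tangent $v$ at $\theta$ is

$$\frac{r^2}N\sum_i\operatorname{sech}^2(r\xi_i\cdot\theta)(\xi_i\cdot v)^2-r\partial_r\Lambda(r\theta).$$

In a cap, write $\theta=\pm e_\mu+\gamma'w$ with $|w|=1$ and $0\le\gamma'\le\gamma$. Because $t\mapsto\tanh^2\sqrt t$ is $1$-Lipschitz,

$$|\operatorname{sech}^2(r\xi_i\cdot\theta)-\operatorname{sech}^2r|\le\min\{1,\ 2\gamma r^2(1+(\xi_i\cdot w)^2)\}.$$

Use the first bound on $I_v\cup I_w$ and the second elsewhere. By (3.3), (3.2) and $d\le2\gamma^2$, the second derivative equals

$$-h(r)+O(\gamma r^4),\qquad h(r)=r\tanh r-r^2\operatorname{sech}^2r\ge cr^4. \tag{5.5}$$

This is negative for small $\gamma$. The sphere has Ricci curvature $P-2\ge1$, so Brascamp–Lieb gives part 2.

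*Part 3.* Use normal coordinates $v\perp e_\mu$, $|v|\le\gamma$, on the cap around $e_\mu$. The Jacobian is $e^{O(\gamma^2P)}$. By (2.2) and (5.5),

$$\Lambda=\log\cosh r+\varepsilon r\tanh r\,(We_\mu)\cdot v-\tfrac12h(r)(1+O(\gamma))|v|^2,$$

and $|We_\mu|\to1$ uniformly in $\mu$ by (R2). The two Gaussians that bound $e^{N\Lambda}$ have centre and root-mean-square radius $O(\varepsilon/r^2)=O(1/K)$. For $K$ large, each has at least half of its mass in $\{|v|\le\gamma\}$. Therefore, for every cap,

$$\int_{\rm cap}e^{N\Lambda}d\theta=e^{O(\gamma P)}\cosh^N\!r\,\Big(\frac{2\pi}{Nh(r)}\Big)^{\frac{P-1}2}\exp\frac{Pr^2\tanh^2r}{2h(r)}. \tag{5.6}$$

The $2P$ caps carry at least half of the mass, so part 3 follows for small $\gamma$.

For $r\ge r_1$, let $\bar{\mathcal Z}(r)$ be $r^{P-1}$ times the right side of (5.6) without the error factor. For $r^2=x\varepsilon<r_1^2$, (3.5) and Proposition 1 show that we may take

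$$\bar{\mathcal Z}(r)=e^{Nr^2/2}\,\varepsilon^{(P-1)/2}(2\pi/P)^{P/2}\,e^{P(s(x)-x^2/4)}.\qquad∎$$

**Proposition 4.** *For every $\eta>0$, eventually $\mathrm{PI}(\rho)\le CN^2e^{(\kappa+2\eta)P}$.*

*Proof.* Take $\gamma$ and $K$ from Lemma 7. Let $\mathcal D=\int|\nabla g|^2d\rho$, and assume that $g$ has mean zero on $\Omega_0$. Proposition 3 gives $\int_{\Omega_0}g^2d\rho\le e^{(\kappa+\eta)P}\mathcal D$.

If a weight $p$ on $[r_1,R]$ satisfies $p(r)\le Ap(r')$ for $r'\le r$, then

$$\int_{2r_1}^Rf^2p\,dr\le A\Big[\frac{2R}{r_1}\int_{r_1}^{2r_1}f^2p\,dr+2R^2\int_{r_1}^Rf'^2p\,dr\Big]. \tag{5.7}$$

To see this, multiply $f(r)^2\le2f(r')^2+2R\int_{r'}^rf'^2$ by $p(r)$, average over $r'\in[r_1,2r_1]$ and integrate in $r$.

On each ray outside the caps, apply (5.7) to $f(r)=g(r\theta)$ and $p(r)=\rho_r(\theta)$, with $A=1$.

For a cap, let $[\,\cdot\,]_r$ denote the conditional mean on it. Apply (5.7) to $f(r)=[g]_r$ and $p(r)=\rho_r(\text{cap})$, with $A=e^{\eta P}$. Lemma 7(2) gives $f^2\le[g^2]_r\le f^2+R^2[|\nabla g|^2]_r$. Moreover,

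$$f'=[\partial_rg]_r+N[(g-f)\,\partial_r\Lambda]_r,\qquad|\partial_r\Lambda|\le2,$$

so $f'^2\le CN^2[|\nabla g|^2]_r$.

Summing over rays and caps and using $1/r_1\le N$, we obtain $\int g^2d\rho\le CN^2e^{(\kappa+2\eta)P}\mathcal D$. ∎

**Theorem 2.** *Let $\delta\in(0,1)$ and $\eta\in(0,1/2)$. There are $\alpha_0>0$ and increasing analytic cost functions $\mathcal F_*$, of gain at most $R=2\operatorname{artanh}\frac{1+\delta}2$, which depend on $N,P,\delta,\eta$ but not on the patterns and have the following property. If $P\to\infty$ and $P\le\alpha_0N$, then with probability tending to one,*

$$\omega_{\mathcal F_*}(\|m\|_\infty\ge\delta)\ge1-\eta\qquad\text{and}\qquad T_{\mathcal F_*}\le N^3e^{(\kappa+\eta)P}.$$

*Proof.* Apply Lemma 7 and Proposition 4 with $\eta'=\eta/15$, and define

$$e^{N\mathcal F_*(|m|^2)}=\int_\Omega\frac{e^{Nz\cdot m+10\eta'P|z|/R}}{\bar{\mathcal Z}(|z|)}\,dz. \tag{5.8}$$

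By rotation invariance, the right side is an entire power series in $|m|^2$ with positive coefficients. Thus $\mathcal F_*$ is increasing and analytic on $[0,\infty)$. The gradient in $m$ of $\mathcal F_*(|m|^2)$ is an average of points of $\Omega$, so the gain is at most $R$.

The Gibbs measure is $\omega=\int\mathsf P_z\,\rho_*(dz)$, where $d\rho_*/d\rho\propto e^{10\eta'P|z|/R}\mathcal Z/\bar{\mathcal Z}$. By bounded perturbation, $\mathrm{PI}(\rho_*)\le CN^2e^{(\kappa+14\eta')P}$.

*Relaxation.* We have $\nabla_z\mathsf E_zg=\operatorname{Cov}_z(g,Nm)$, so (2.2) gives $|\nabla_z\mathsf E_zg|^2\le2N\operatorname{Var}_zg$. By the law of total variance,

$$\operatorname{Var}_\omega g\le\big(1+2N\,\mathrm{PI}(\rho_*)\big)\int\operatorname{Var}_zg\ d\rho_*\le\big(1+2N\,\mathrm{PI}(\rho_*)\big)\,\mathcal E_\omega(g). \tag{5.9}$$

The last step uses $\operatorname{Var}_zg\le\mathcal E_{\mathsf P_z}(g)$, valid for product measures, and the concavity of $\mathcal E_\omega(g)$ in $\omega$. This proves the bound on $T_{\mathcal F_*}$.

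*Retrieval.* The unnormalized radial density of $\rho_*$ is at most $e^{6\eta'P}$ for $r\le R/2$ and at least $e^{8\eta'P}$ for $r\ge0.9R$. Hence $|z|>R/2$ with probability tending to one. At these radii (5.4) holds for every fixed $K$, so in probability the direction is within $o(1)$ of some $\pm e_\mu$. By (2.2), $|m_\mu|\ge\tanh(R/2)-o(1)>\delta$ with probability tending to one. Lemma 1 concludes the proof. ∎

**Corollary 1.** *Fix $\delta\in(0,1)$ and $L\ge R$, and let $T^*$ be the infimum of $T_{\mathcal F}$ over the $\delta$-retrieving cost functions of gain at most $L$. Then (1.1) holds with probability tending to one. In particular, $P^{-1}\log T^*\to\kappa$ in probability when $\log N\ll P\ll N$.*

*Proof.* Combine Theorems 1 and 2, noting that $L\sqrt P=o(P)$. ∎

**Remark 3.** The barrier comes from the radial form of the cost function. Replace $\rho_*$ by the uniform measure on the star $\bigcup_\mu[-R',R']e_\mu$, where $\tanh(R'/4)>\delta$. The resulting Gibbs weight is

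$$\sum_\mu\int_{-R'}^{R'}e^{N(rm_\mu-\log\cosh r)}dr,$$

and it is $\delta$-retrieving for large $N$. Integration from the centre shows that the star has Poincaré constant at most $R'^2$. Since $\operatorname{Var}_z(Nm_\mu)\le N$, the argument of (5.9) bounds the relaxation time by $1+NR'^2$, for any number of patterns.

## 6 Ergodicity breaking at arbitrary load

The sharp exponent required a small load. For non-decreasing cost functions, a softer argument gives an exponential bound at every load. It combines a Gaussian replacement under cutoffs, as in [5], with the rotation invariance of Gaussian patterns, as in [6].

**Theorem 3.** *Let $P/N\to\bar\alpha\in(0,\infty)$, and fix $L>0$ and $\delta\in(0,1)$. There is $c>0$ such that, with probability tending to one, $T_{\mathcal F}\ge e^{cN}$ for every $\delta$-retrieving $\mathcal F$ that is non-decreasing and $L$-Lipschitz as a function of $X=|m|^2$.*

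*Proof.* Choose $M\ge1+\bar\alpha$ so large that every sub-Gaussian pattern matrix used below has $\mathbb E\|\xi\|^2\le MN$, and $\|\xi\|^2\le MN$ outside an event of probability $e^{-N}$ (see Appendix A). The latter bound implies $X\le M$.

We first fix a smooth $\mathcal F$ with $0\le\mathcal F'\le L$ that is constant beyond $M+1$. Constants $C$ depend only on $L$ and $M$, while $O(\cdot)$ and $o(\cdot)$ terms may also depend on $\mathcal F$ and on a small parameter $a>0$. Set $k=\lfloor P/2\rfloor$ and $\vartheta=\bar\alpha/(20M)$.

Let $\chi$ be smooth and compactly supported, with $0\le\chi(t)\le t^2$ and $\chi(t)=t^2$ on $[-1,1]$. Put $\chi_b(t)=b^2\chi(t/b)$. Let $\phi$ be smooth with values in $[0,1]$, equal to $1$ on $\{1\le|t|\le2\}$ and supported in $\{1/2\le|t|\le3\}$. Define

$$\tilde X=\chi_{2a}(m_1)+\sum_{\mu=2}^k\chi_{a^2}(m_\mu)+\sum_{\mu>k}m_\mu^2\ \le X,\qquad \Psi=\vartheta a^2\phi(m_1/a).$$

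For a function $V$ of $m$, let $Z[V]=\sum_\sigma e^{NV}$ and $p[V]=N^{-1}\mathbb E\log Z[V]$. Write $p^g[V]$ when the first $k$ patterns are standard Gaussian.

*Step 1: replacement.* For $V=\mathcal F(\tilde X)$ or $V=\mathcal F(\tilde X)+\Psi$, we claim that

$$|p[V]-p^g[V]|\le Ca^4+o(1). \tag{6.1}$$

Interpolate the entries of the first $k$ patterns as $\sqrt t\,\xi+\sqrt{1-t}\,g$, differentiate in $t$ and integrate by parts. For a uniform sign $\tau$, the trapezoidal rule gives $|\mathbb E\tau f(\tau)-\mathbb Ef'(\tau)|\le\frac13\sup_{[-1,1]}|f'''|$. The second derivatives of $\log Z$ therefore cancel, and only fourth derivatives remain.

The derivative of $NV$ in the entry $(i,\mu)$ is $\sigma_i\partial_\mu V$, and its $j$-th derivative is $O(N^{1-j})$. Hence the fourth derivative of $\log Z$ is bounded by $C\langle(\partial_\mu V)^4\rangle+O(N^{-2})$, where $\langle\cdot\rangle$ is the interpolating Gibbs average. Varying one sign in $[-1,1]$ changes the weights by a factor at most $C$ and $\partial_\mu V$ by $O(1/N)$, so the same bound holds for the supremum.

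Finally, $|\chi_b'(t)|\le C\min(|t|,b)$ gives $\sum_{\mu\le k}(\partial_\mu V)^4\le Ca^4(1+X)$. Summing over the entries proves (6.1).

*Step 2: Gaussian patterns do not condense.* In the partly Gaussian model with cost $\mathcal F(X)$, the direction of $(m_1,\dots,m_k)$ is uniform under the disorder-averaged Gibbs measure. For $\mu\le k$ it follows that

$$\mathbb E\big[\mathbf 1_{\{\|\xi\|^2\le MN\}}\,\omega(|m_\mu|\ge b)\big]\le2e^{-kb^2/(2M)}.$$

By the choice of $\vartheta$, both $\omega(e^{N\Psi})$ and $\omega(\tilde X=X)$ tend to $1$ in probability. All the functions $V$ involved are bounded, so $p^g[\mathcal F(X)+\Psi]\le p^g[\mathcal F(\tilde X)]+o(1)$. Using (6.1) twice, together with $\mathcal F(\tilde X)\le\mathcal F(X)$, we obtain

$$p[\mathcal F(\tilde X)+\Psi]\le p[\mathcal F(X)]+Ca^4+o(1). \tag{6.2}$$

We now fix $a<\delta/2$ with $Ca^4\le\vartheta a^2/4$.

*Step 3: concentration.* The two functions $V$ in (6.2) have gradient and Hessian of norm $O(1)$, because $|\nabla\tilde X|^2\le C\tilde X$ and $\mathcal F$ is eventually constant. Removing site $i$ therefore changes $\log Z[V]$ by

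$$\log\langle\cosh(\xi_i\cdot\nabla V)\rangle+O(1),$$

where the average and $\nabla V$ refer to the system without that site. This quantity is bounded below and has a bounded exponential moment given the other rows. The martingale obtained by revealing the rows thus has uniformly sub-exponential increments. Consequently, deviations of $\log Z[V]$ of any fixed order $N$ have exponentially small probability.

*Step 4: a forbidden band.* Let $Z=Z[\mathcal F(X)]$. Let $Z_1$ be its restriction to $a\le|m_1|\le2a$, and $Z_1'$ the further restriction to $|m_\mu|\le a^2$ for $2\le\mu\le k$. Then $Z_1'\le e^{-\vartheta a^2N}Z[\mathcal F(\tilde X)+\Psi]$. By (6.2) and Step 3, $Z_1'\le e^{-2\vartheta a^2N/3}Z$ outside an exponentially unlikely event.

When $\|\xi\|^2\le MN$, at most $M/a^4$ magnetizations exceed $a^2$ in modulus. Permutations of the patterns $2,\dots,P$ preserve $Z$, $Z_1$ and $\|\xi\|$, and the average of $Z_1'$ over them is at least $c_aZ_1$ for a constant $c_a>0$. Since $Z_1'\le Z_1$, a fraction at least $c_a/2$ of them have $Z_1'\ge c_aZ_1/2$. By exchangeability, $Z_1\le e^{-\vartheta a^2N/2}Z$ outside an exponentially unlikely event.

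Neither $a$ nor $\vartheta$ depends on $\mathcal F$. Up to additive constants, finitely many smooth functions of the above type approximate every admissible $\mathcal F$ within $\vartheta a^2/8$ on $[0,M]$. A union bound over these functions and over the patterns shows that, with probability tending to one, all admissible $\mathcal F$ satisfy

$$\omega_{\mathcal F}(\exists\mu:\ a\le|m_\mu|\le2a)\le Pe^{-\vartheta a^2N/4}.$$

Let $\varphi$ be the sign of the first $m_\mu$ with $|m_\mu|\ge3a/2$, and $0$ if there is none. Then (2.1) concludes the proof. ∎

## 7 Conclusions

We have determined, at small load, how far the choice of a radial cost function of bounded gain can reconcile ergodicity with retrieval. The barriers of order $N$ of the classical model can be lowered to $\kappa P$, and no further. The constant is the height of the pass between a spin-glass state and a condensed state, on the shell where their entropies agree. It does not depend on the required quality of retrieval. Going below it requires an unbounded gain or a cost function that distinguishes directions in pattern space, as in Remark 3.

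Three questions remain open. At a fixed load, our two exponents match only up to an error that vanishes with $\alpha$. The threshold $\alpha_0$ comes from a compactness argument and is not explicit. Finally, Theorem 1 gives the exponent $\kappa$ only for gains $o(\sqrt P)$, and we do not know whether rougher cost functions can do better.

## Appendix A Regularity of random patterns

We use the following published results.

**(a)** If $P\to\infty$ and $\alpha\to0$, the spectral measure of $W$ converges to $\mathrm{sc}$ [15] and its largest eigenvalue converges to $2$ [16]. If $\alpha\to\bar\alpha\in(0,1)$, the limits are a rescaled Marchenko–Pastur law and $2+\sqrt{\bar\alpha}$ [17]. These limits hold in probability, and the rescaled law tends to $\mathrm{sc}$ as $\bar\alpha\to0$.

**(b)** A $j\times P$ matrix with independent, centred, $1$-sub-Gaussian entries has norm at most $C(\sqrt j+\sqrt P+t)$ with probability at least $1-2e^{-t^2}$. For $P\le N$, $\|W\|\le C_0$ with probability at least $1-2e^{-P}$ [18, Theorems 4.4.5 and 4.6.1].

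**(c)** For a uniform sign vector $\tau$, $\mathbb P(|\tau\cdot A\tau-\operatorname{tr}A|>t)\le2\exp[-c\min(t^2/\|A\|_F^2,\ t/\|A\|)]$ [18, Theorem 6.2.1].

**(d)** For $N$ independent samples, the largest deviation of the empirical measure over a class of sets of VC dimension $v$ has expectation at most $C\sqrt{v/N}$ [18, Theorem 8.3.23].

*Proof of Lemma 1.* Call a pattern matrix *$n$-regular* if all of the following hold:

- $P\ge n$, $\alpha\le1/n$, $\|W\|\le C_0$, and the largest eigenvalue of $W$ is at most $2+1/n$;
- (R3) holds, and the supremum in (R4) is at most $1/n$;
- the maximum in (R2) is at most $1/n$ for $f(t)=(\zeta-t)^{-1}$, with $\zeta=C_0+1,\dots,C_0+n$.

As $n\to\infty$, these functions $f$ span a dense subspace of $C[-C_0,C_0]$. Indeed, the Stieltjes transform of a measure annihilating them has zeros accumulating at infinity, where it is analytic. A sequence of $n$-regular matrices with $n\to\infty$ is therefore regular. Hence there is an $n$ for which all $n$-regular matrices have the given property, since otherwise the counterexamples would form a regular sequence.

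It remains to show that $n$-regularity has probability tending to one if $\alpha_0$ is small. Passing to subsequences, we may assume that $\alpha$ converges. The spectral bounds follow from (a) and (b). Property (R3) follows from (b) with $t^2=P+2j\log(eN/j)$ and a union bound over the sets of $j$ rows. Half-spaces have VC dimension $P+1$, so (d) and the bounded-differences inequality give the bound in (R4).

For the resolvent entries, take $J=\{\mu,\nu\}$. Let $\xi'$ be the matrix of the other patterns and $W'$ the corresponding block of $W$. Schur's formula gives

$$\big((\zeta-W)^{-1}\big)_{JJ}=\Big(\zeta-W_{JJ}-(\xi^j\cdot A\xi^l)_{j,l\in J}\Big)^{-1},\qquad A=\frac{\xi'(\zeta-W')^{-1}\xi'^{\mathsf T}}{NP}.$$

The matrix $A$ is independent of $\xi^\mu$ and $\xi^\nu$. When $\|W'\|\le C_0$, we have $\|A\|\le2/P$ and $\|A\|_F^2\le4/P$. By (c) and Hoeffding's inequality, the matrix being inverted is within any fixed distance $t$ of $(\zeta-\operatorname{tr}A)I$, outside an event of probability $Ce^{-c(t)P}$. This allows a union bound over $J$.

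By interlacing,

$$\operatorname{tr}A=P^{-1}\operatorname{tr}(\zeta-W)^{-1}+O(\varepsilon+1/P).$$

By (a), this is as close as we wish to $G=\int(\zeta-t)^{-1}d\mathrm{sc}$ when $\alpha_0$ is small. Since $(\zeta-G)^{-1}=G$, the required bound in (R2) follows. ∎
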